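# A SHORT PROOF OF THE CONVERGENCE RATE OF LOCAL GREEDY APPROXIMATION

Claude

*Autonomous unpublished manuscript*

Jones's theorem that local greedy approximation by ridge functions has $L_2$ error $O(1/n^{1/2})$ is given a short, self-contained proof with an explicit constant. The proof tests the algorithm against a step whose two relaxation parameters cancel the local weights.

*Key words and phrases.* Greedy approximation, local training, projection pursuit.

**1. Introduction.** Suppose a regression function $f$ on $\mathbf R^d$ is of interest mainly near one point, taken to be the origin. In high dimensions a small ball about that point will rarely contain any data, but a slab $\{|a^tx|<\varepsilon\}$ may contain a good deal. Jones [7] based a greedy algorithm on this observation. A candidate ridge function $g(a^tx)$ is judged by the proportion of weighted squared error that it removes, the weight being

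$$W_a(x)=\begin{cases}1,&|a^tx|<\varepsilon,\\ w,&|a^tx|\ge\varepsilon,\end{cases}$$

with $\varepsilon>0$ and $0<w<1$ fixed. Write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L_2(P)$, where $P$ is the predictor distribution, and put $\|\phi\|_a^2=\int W_a\phi^2\,dP$. Then

$$w\|\phi\|^2\le\|\phi\|_a^2\le\|\phi\|^2. \tag{1}$$

The main theorem of [7] gives the rate $O(1/n^{1/2})$ whenever $f$ is in the closed convex hull of a bounded family of the permitted ridge functions. The difficulty is that every direction has its own norm, whereas the convex hull hypothesis can be used only with an inner product common to all directions. We show that one choice of step lengths removes this difficulty. Section 2 reviews earlier work and Section 3 explains the choice. The whole proof of the rate is in Section 4.

**2. Previous work on relaxed and local greedy algorithms.** Fix a set $\mathbf A$ of unit vectors and a set $\mathbf G$ of measurable real functions on $\mathbf R$. A function $g(a^tx)$ with $a\in\mathbf A$ and $g\in\mathbf G$ is *admissible*. The hypothesis of [7] is the following.

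(H) *There is a set $\mathbf Q$ of admissible functions, each of norm at most $B$, whose closed convex hull in $L_2(P)$ contains $f$.*

Two cases are of particular interest.

EXAMPLE 1 (Projection pursuit regression). Let $\mathbf A$ contain all unit vectors and $\mathbf G$ all measurable functions. Suppose $f(x)=\int e^{i\omega^tx}F(\omega)\,d\omega$ with $0<B=\int|F|<\infty$. Then (H) holds, as observed in [6]. Indeed, taking real parts shows that $f$ is the average of the ridge functions $B\cos(\omega^tx+\arg F(\omega))$ under the density $|F|/B$. By Fubini's theorem, every closed half-space of $L_2(P)$ containing these functions contains $f$.

EXAMPLE 2 (Neural network training). Let $\sigma$ be bounded and measurable, with limits $0$ at $-\infty$ and $1$ at $+\infty$. The admissible functions are $c\sigma(ra^tx-b)$, with $a$ any unit vector and $c,r,b$ real. Suppose $f$ is in the closed convex hull of those with $|c|\le C$. Then (H) holds with $B=C\sup|\sigma|$. Barron [1] showed that such a $C$ exists when $P$ has bounded support and $f$ is as in Example 1 with $\int|\omega||F(\omega)|\,d\omega<\infty$.

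For the unweighted relaxed greedy algorithm, the rate $O(1/n^{1/2})$ under (H) is due to Jones [6]. The only proof we know for the local algorithm is the original one in [7], which uses three lemmas. The first compares the best local error ratio with the best unweighted one, by cases. The second converts a local ratio back to an unweighted one. The third bounds the best unweighted ratio as in [6]. The three fractional bounds are then composed, reciprocals are summed from $n/2$ to $n$, and even and odd $n$ are treated in turn.

Our argument needs neither the auxiliary unweighted problem nor the summation, but it does keep several earlier ideas. Inequality (4) below is Lemma 2 of [7] in additive form, and we prove it in one line. The use of (H) through a linear inequality, with a step proportional to the squared error, comes from [6] and goes back in optimization to Frank and Wolfe [4]. The final induction adapts the familiar one for the recursion $x_{n+1}\le x_n(1-x_n/K)$; see DeVore and Temlyakov [3]. Separate step lengths on separate blocks also occur in the Frank–Wolfe literature [2], and dividing a step by a weight is ordinary diagonal scaling. Our contribution is the use of that scaling to eliminate the direction-dependent norms. For background on projection pursuit, see [5].

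**3. A trial step and its motivation.** Let $e$ be the current residual. A local step in direction $u$ replaces $e$ by $e-sv$. Here $v$ is the candidate ridge function minus the current approximation, and $s(x)$ takes one value on the slab $|u^tx|<\varepsilon$ and another off it. The weighted squared error falls by

$$\|e\|_u^2-\|e-sv\|_u^2=\int W_u\,s\,(2ev-sv^2)\,dP. \tag{2}$$

We therefore take $s=w\lambda$ on the slab and $s=\lambda$ off it. Then $W_us$ is the constant $w\lambda$, and the term linear in $v$ is the unweighted inner product $2w\lambda(e,v)$, whatever $u$ may be.

Equal step lengths would not do. Let $P$ be uniform on the two coordinate vectors of $\mathbf R^2$, let $\mathbf A$ consist of the same two vectors, and let $\varepsilon=1/2$. Let $\mathbf G$ consist of one function $g$, with $g(0)=-w$ and $g(1)=1$. The average $f$ of the two admissible functions equals $(1-w)/2$ at both points. Yet $\int W_u\,f\,g(u^tx)\,dP=0$ for both $u$. Starting from the zero approximation, every nonzero step with equal lengths therefore increases the weighted error.

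**4. The algorithm and the proof of its convergence.** We recall the algorithm of [7]. Start with $f_0=0$ and write $e_n=f-f_n$ and $E_n=\|e_n\|^2$. A *step* from $f_n$ is specified by $a\in\mathbf A$, $g\in\mathbf G$ and $\alpha,\beta\in[0,1]$. It produces

$$\tilde f(x)=f_n(x)+s(x)\bigl(g(a^tx)-f_n(x)\bigr),\qquad s(x)=\begin{cases}\alpha,&|a^tx|<\varepsilon,\\ \beta,&|a^tx|\ge\varepsilon,\end{cases}$$

and its *ratio* is $\|f-\tilde f\|_a^2/\|e_n\|_a^2$. Let $\mathscr R_{n+1}$ be the infimum of the ratios of all steps. The algorithm selects any step whose ratio $R_{n+1}$ satisfies

$$R_{n+1}<\mathscr R_{n+1}+\tau(n), \tag{3}$$

where the positive tolerances $\tau(n)$ are $O(1/n)$. Each of $\alpha,\beta$ is then reset to $0$ if that lowers the ratio, which preserves (3). The resulting function is $f_{n+1}$, and $R_{n+1}$ denotes its ratio. If $e_n=0$, all later steps have $\alpha=\beta=0$.

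LEMMA. *Assume* (H). *Then $E_n$ is nonincreasing, and whenever $E_n>0$,*

$$E_{n+1}\le E_n\Bigl(1+w\tau(n)-\frac{w^2E_n}{9B^2}\Bigr).$$

PROOF. Let $a$ be the selected direction. By the reset rule, $e_n^2-e_{n+1}^2$ has nonnegative integral both over the slab and over its complement. Hence $R_{n+1}\le1$ and, using $W_a\le1$ and (1),

$$E_n-E_{n+1}\ \ge\ \|e_n\|_a^2-\|e_{n+1}\|_a^2\ =\ (1-R_{n+1})\|e_n\|_a^2\ \ge\ w(1-R_{n+1})E_n. \tag{4}$$

So $E_n$ is nonincreasing, $\|e_n\|\le\|f\|\le B$, and $\lambda=E_n/(9B^2)$ lies in $[0,1]$.

Let $h=g(u^tx)\in\mathbf Q$. Then $v=h-f_n=h-f+e_n$ has norm at most $3B$. Try the step toward $h$ with $\alpha=w\lambda$ and $\beta=\lambda$. For this step $W_us=w\lambda$ and $\int sv^2\,dP\le9B^2\lambda=E_n$. Its ratio is at least $\mathscr R_{n+1}$, and $\mathscr R_{n+1}\le1$, so (1) and (2) give

$$(1-\mathscr R_{n+1})E_n\ \ge\ \|e_n\|_u^2-\|e_n-sv\|_u^2\ \ge\ w\lambda\bigl(2(e_n,h-f_n)-E_n\bigr).$$

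The left side does not depend on $h$, and the right side is a continuous affine function of $h$. By (H), the inequality between them therefore holds at $h=f$, where it reads $1-\mathscr R_{n+1}\ge w\lambda$. By (3), $1-R_{n+1}\ge w\lambda-\tau(n)$. Substitute this in (4). □

Let $h_i(x)=g_i(a_i^tx)$ and $s_i(x)$ belong to the step that produces $f_i$. Put $h_0=f_0=0$ and

$$\mathcal N_k=\{x:\ |a_i^tx|<\varepsilon\text{ for }1\le i\le k\}.$$

This set contains the open $\varepsilon$-ball about the origin.

THEOREM (Jones [7], with an explicit constant). *Assume* (H), *and let $S=\sup_{n\ge0}(n+1)\tau(n)$, which is finite. Then*

$$\|f-f_n\|\le\frac{3B}{w}\sqrt{\frac{1+wS}{n}}\qquad(n\ge1).$$

*In particular, the error is $O(1/n^{1/2})$ in Examples 1 and 2. The same bound holds for the error restricted to $\mathcal N_k$. On that set, for $n\ge k$, $f_n(x)$ is a convex combination of $h_0(x),\dots,h_n(x)$ in which the relative weights of $h_0,\dots,h_k$ depend on neither $x$ nor $n$.*

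PROOF. Put $K=9B^2(1+wS)/w^2$. We show by induction that $nE_n\le K$, which is trivial for $n=0$. If $E_n\le K/(n+1)$, the claim for $n+1$ follows from $E_{n+1}\le E_n$. Otherwise the Lemma gives

$$E_{n+1}\le E_n\Bigl(1+\frac{wS}{n+1}-\frac{1+wS}{n+1}\Bigr)=\frac{nE_n}{n+1}\le\frac{K}{n+1}.$$

This proves the bound. Both examples satisfy (H), and restriction to $\mathcal N_k$ cannot increase the norm.

Finally, $f_i=(1-s_i)f_{i-1}+s_ih_i$ with $0\le s_i\le1$, so $f_n(x)$ is a convex combination of $h_0(x),\dots,h_n(x)$. On $\mathcal N_k$ the functions $s_1,\dots,s_k$ are constant, and hence so are the coefficients of $f_k$. Each later step multiplies all of these coefficients by the same factor $1-s_i(x)$. □

**5. Conclusions.** Once the step lengths are chosen to cancel the weights, the local rate follows from expanding one square and a one-line induction. The bound holds for every $n\ge1$, and the assumption in [7] that $\tau(n)$ decreases is not needed. The proof of the bound uses no property of a slab except measurability, so it applies unchanged to projections onto $\mathbf R^m$. It does require $w>0$ and is written for squared error. The questions raised in [7] about $w=0$ and about general loss functions are not addressed here.
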